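# Counting the Favour: How Many Labels a Causal Graph Saves in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph and unlabelled data are known to improve regression, but the size of the best possible improvement has remained unknown. We determine it for every directed acyclic graph (DAG) in which the response and its children have boundedly many parents. All variables are continuous. The mechanisms are nonparametric and bounded below, and those involving the response are $\beta$-smooth. No identifiability condition is imposed. At any fixed small excess risk, and up to logarithmic factors, the minimax number of labels is
$$\max_k M_k^{1+(k+1)/(2\beta)}\ \text{ without unlabelled data},\qquad \max_{S\ni Y} m_S^{|S|/(2\beta)}\ \text{ with abundant unlabelled data}.$$
Here $M_k$ counts the children of the response $Y$ that have $k$ parents, and $m_S$ counts those whose parents include $S$. The saving is polynomial in the number of children on every graph. With unlabelled data, colliders raise the cost only when many of them share the same spouses. The proof rests on a dimension-free structure theorem for the Bayesian networks that can occur as components of one distribution.

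## 1 Introduction

What a causal graph can do for prediction is a basic question of causal machine learning. The classical answer is feature selection: keep the parents, children and spouses of the response, and discard the rest. Bouabid, Fawkes and Sejdinovic (2023) showed that the graph has more to offer. A collider $Y\to X_1\leftarrow X_2$ imposes a linear constraint on the regression function, which can be estimated from unlabelled data. Projecting onto the constraint never increases the risk, and for kernel ridge regression with $n$ labels it gains at least a term of order $1/n$.

Their method groups the variables into one collider, and they leave open how to use all the structure in the graph. Behind this lies a more basic question. *If the graph and the unlabelled data are used as well as possible, how many labels are needed?*

For intuition, let $Y$ be a climate driver that affects the readings of $m$ weather stations. As $Y$ varies, the mean readings trace a curve in $\mathbb R^m$. Unlabelled data can reveal the shape of this curve, but not which value of $Y$ belongs to which point. If the curve makes many loops through a common point, labels are needed to put the loops in order.

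Now give each station a second cause, so that it becomes a collider. If this cause is common to all stations, the loops can be ordered differently at each of its values, and more labels are needed. If each station has its own local cause, the other stations provide a reference, and one may hope that no further labels are needed.

We prove that reordering of loops is, in the minimax sense, the only obstruction. This gives a formula for the number of labels, valid for arbitrary edges among children, edges from children to spouses, and unbounded out-degrees. We also find the number of labels needed without unlabelled data. Projecting a supervised regressor, even with an oracle, leaves that larger number unchanged.

The upper bound is the difficult part. The law of the covariates is a continuous mixture over $Y$ and need not identify the mechanisms. We therefore count the mechanisms that are compatible with it.

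## 2 Background

**Regression notation.** The response $Y$ and the covariates $X_1,\dots,X_d$ take values in $[0,1]$. With $f^*(x)=\mathbb E[Y\mid X=x]$, the excess risk of a regressor $f$ is
$$\mathcal E(f)=\mathbb E(Y-f(X))^2-\mathbb E(Y-f^*(X))^2=\mathbb E(f(X)-f^*(X))^2 .$$
We observe $n$ labelled and $N$ unlabelled samples, all independent. The value $N=\infty$ means that the law of $X$ is given.

**Causal model.** Let $G$ be a known DAG on these variables, with the covariates numbered in topological order. Let $\mathcal C$ be the set of children of $Y$, and $m=|\mathcal C|\ge1$. We assume that $Y$ and each of its children have at most $\Delta$ parents. There is no other restriction on $G$.

Fix $\beta>0$ and $0<\gamma<1<L$. The model $\mathcal P(G)$ consists of the densities
$$p(x,y)=w(y\mid x_{\mathrm{pa}(Y)})\prod_{c\in\mathcal C}\theta_c\big(x_c\mid (x,y)_{\mathrm{pa}(c)}\big)\prod_{i\notin\mathcal C}\nu_i(x_i\mid x_{\mathrm{pa}(i)})$$
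that satisfy two conditions.

1. Every conditional density takes values in $[\gamma,L]$.
2. The functions $w$ and $\theta_c$ lie in the $\beta$-Hölder ball of radius $L$, jointly in their arguments. That is, with $r=\lceil\beta\rceil$, their derivatives of order at most $r-1$ are bounded by $L$, and those of order $r-1$ are $(\beta-r+1)$-Hölder with constant $L$.

The $\nu_i$ are unknown and need not be smooth. They cancel from the regression function, which is
$$f_{w,\theta}(x)=\frac{\int y\,w\prod_c\theta_c\,dy}{\int w\prod_c\theta_c\,dy}.$$
For fixed $\nu$, we write $\mu_{w,\theta}$ for the density of $X$. We put $\|\theta-\theta'\|^2=\sum_c\int(\theta_c-\theta_c')^2$, with Lebesgue measure on all arguments.

**Label complexity.** Let $n_G(\varepsilon,N)$ be the least $n$ for which some estimator has $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$ throughout $\mathcal P(G)$. We write
$$\ell=\varepsilon^{-1}\log(em).$$
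All constants depend only on $(\Delta,\beta,\gamma,L)$, and $C$ may change from line to line.

## 3 The label complexity of a DAG

### 3.1 Two graph invariants

Let $M_k$ be the number of children of $Y$ with exactly $k$ parents, counting $Y$. For a set of vertices $S\ni Y$, let $m_S=|\{c\in\mathcal C:S\subseteq\mathrm{pa}(c)\}|$. Define
$$A(G)=\max_{1\le k\le\Delta}M_k^{\,1+(k+1)/(2\beta)},\qquad B(G)=\max_{S\ni Y}m_S^{\,|S|/(2\beta)} .$$

**Theorem 3.1.** *There are constants $C$ and $\varepsilon_0>0$ such that, for every such DAG $G$ and every $\varepsilon\in(0,\varepsilon_0]$,*
$$\ell^{-C}A(G)\le n_G(\varepsilon,0)\le \ell^{C}A(G),$$
$$\ell^{-C}B(G)\le n_G(\varepsilon,N)\le \ell^{C}B(G)\qquad\text{whenever } \exp(\ell^C)\le N\le\infty .$$

None of the bounds depends on $d$.

### 3.2 Which colliders are costly

The table evaluates the invariants when there are no edges among children.

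| Spouses of the $m$ children | $A(G)$ | $B(G)$ |
|---|---|---|
| None | $m^{1+1/\beta}$ | $m^{1/(2\beta)}$ |
| $s$ private spouses each | $m^{1+(s+2)/(2\beta)}$ | $m^{1/(2\beta)}$ |
| The same $s$ spouses for all | $m^{1+(s+2)/(2\beta)}$ | $m^{(s+1)/(2\beta)}$ |
| One each, shared in groups of $g$ | $m^{1+3/(2\beta)}$ | $\max(m,g^2)^{1/(2\beta)}$ |

Supervised learning pays for the number of spouses per child. With unlabelled data, a set of $s$ spouses costs nothing until it is shared by more than $m^{1/(s+1)}$ children.

The saving is always polynomial. Let $S$ attain $B(G)$. Comparison with $\{Y\}$ gives $m_S\ge m^{1/\Delta}$, and some $k\ge|S|$ has $M_k\ge m_S/\Delta$. Hence $A(G)/B(G)\ge m^{1/\Delta}/C$.

The general projection step of Bouabid et al. (2023) adds a function of the parents and spouses to a fitted regressor. No correction of this kind achieves the saving.

**Proposition 3.2.** *Let $\varepsilon\le\varepsilon_0$ and $1\le n\le\ell^{-C}A(G)$. For every $[0,1]$-valued estimator $\hat f$ based on $n$ labelled samples alone, some law in $\mathcal P(G)$ has*
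$$\mathbb E\inf_g\mathcal E(\hat f+g)>\varepsilon_0,$$
*where $g$ ranges over all square-integrable functions of $(X_i)_{i\notin\mathcal C}$.*

## 4 Networks that fit under one distribution

The law of $X$ under an intervention $Y=y$ is a Bayesian network. By smoothness, its density is at most a polynomial in $m$ times the marginal density of $X$. All networks compatible with the unlabelled data therefore lie under one envelope of moderate mass. We show that this leaves room for few essentially different networks.

### 4.1 Setup

No smoothness is needed in this section. Fix a set $\mathcal C'\subseteq\{1,\dots,d\}$, and for each $c\in\mathcal C'$ a set $P_c$ of at most $\Delta$ earlier indices. For $i\notin\mathcal C'$, fix a conditional density $\nu_i(x_i\mid x_{<i})$. We require $\nu_i\ge\gamma$ only if $i$ belongs to some $P_c$. Conditional densities $\theta_c(x_c\mid x_{P_c})\in[\gamma,L]$ then define the probability density
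$$Q_\theta=\prod_{c\in\mathcal C'}\theta_c\prod_{i\notin\mathcal C'}\nu_i .$$

We give the output argument of $\theta_c$ its own name $c^*$, to distinguish it from the role of $c$ as a parent. Thus $\theta_c$ is a function on $[0,1]^{F_c}$, where $F_c=P_c\cup\{c^*\}$.

A *cover* $\mathcal U$ assigns a measurable set $\mathcal U_T\subseteq[0,1]^T$ to each nonempty $T$ contained in some $F_c$. Its *mass* is $\sum_T\mathrm{vol}(\mathcal U_T)$. A point $u\in[0,1]^{F_c}$ is *covered* if $u_T\in\mathcal U_T$ for some $T\subseteq F_c$. We call $\theta$ and $\theta'$ *$(\eta,H)$-close* if some cover of mass at most $H$ satisfies
$$\sum_{c\in\mathcal C'}\int_{\text{uncovered}}(\theta_c-\theta_c')^2\le\eta .$$
For example, a cover of mass one can hide all the children of one spouse.

### 4.2 A dimension-free structure theorem

**Theorem 4.1.** *Let $\Lambda\ge e$, $\eta\in(0,1)$ and $H=C\log^2(\Lambda)/\eta$, with $C$ large enough. Let $\mathcal D$ be a set of parameters $\theta$ such that*
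$$\int\max_{\theta\in\mathcal D'}Q_\theta\le\Lambda\qquad\text{for every }\mathcal D'\subseteq\mathcal D\text{ with }1\le|\mathcal D'|\le e^H .$$
*Then $\mathcal D$ contains a list of at most $e^H$ elements such that every $\theta\in\mathcal D$ is $(\eta,H)$-close to one of them.*

Two lemmas give the theorem. The first builds an artificial experiment that exaggerates, by a factor of order $\lambda$, the deviation of each mechanism from its running posterior mean. The envelope forces these deviations to be small, although the experiment reveals little information.

**Lemma 4.2.** *Let $\theta^1,\dots,\theta^J$ satisfy $\int\max_jQ_{\theta^j}\le\Lambda$, and let $\lambda\ge1$. There is a joint law of $(Z,X)$, with $Z$ uniform on $\{1,\dots,J\}$, with the following properties. Given $X_{<i}$, the variable $X_i$ has density $\nu_i$ if $i\notin\mathcal C'$, and a density $\bar\theta_i\in[\gamma,L]$ if $i\in\mathcal C'$. Moreover,*
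$$I(Z;X)\le C\lambda\log\Lambda,$$
$$\mathbb E\sum_c\int\min\Big\{\big(\theta^Z_c(v\mid X_{P_c})-\bar\theta_c(v\mid X_{<c})\big)^2,\lambda^{-2}\Big\}dv\le\frac{C\log\Lambda}{\lambda}.$$

The second says that parameters which are not close differ along almost every sample path.

**Lemma 4.3.** *There is a constant $c_0>0$ with the following property. Let $\eta,b>0$, and suppose that $\theta,\theta'$ are not $(\eta,2^{\Delta+1}\eta/b)$-close. Suppose that each $X_i$ with $i\in\bigcup_cP_c$ has conditional density at least $\gamma$ given $X_{<i}$. Let the $V_c$ be independent uniform variables, independent of $X$. Then*
$$\mathbb P\Big(\sum_c\min\big\{(\theta_c-\theta_c')^2(V_c\mid X_{P_c}),\,b\big\}\le c_0\eta\Big)\le e^{-c_0\eta/b}.$$

## 5 Semi-supervised regression on a general DAG

We return to $\mathcal P(G)$. Theorem 4.1 describes the mechanisms at each value of $Y$, except on a cover. On the cover we fix the values of the spouses involved and apply the theorem again. The recursion has depth at most $\Delta+1$.

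At spatial scale $h$, each mechanism has details of size $h^\beta$. A set $S$ therefore matters only if $m_Sh^{2\beta}$ is not small. Up to logarithmic factors, the covers then occupy at most $\max_S h^{-|S|}\le B(G)$ cells. This is the source of the following bound.

**Theorem 5.1.** *Let $\varepsilon\in(0,1/2]$ and $\delta\le\exp(-\ell^C)$, with $C$ large enough. Fix $\nu$ and a probability density $\mu$. Let $\mathcal T$ be a finite set of parameters $(w,\theta)$ with $\int|\mu_{w,\theta}-\mu|\le\delta$. Then any set of $\theta$'s occurring in $\mathcal T$ with pairwise $\|\theta-\theta'\|^2>\varepsilon$ has at most $\exp(\ell^CB(G))$ elements.*

The estimator uses the unlabelled data to produce such a set, and the labels to choose from it.

**Algorithm 1.** Take $\delta=\exp(-\ell^C)$ and $\delta'=\delta^2/16$.

1. Take a finite set $\mathcal M$ of parameters that approximates every $(w,\theta)$, factor by factor, within $\gamma\delta'/(2m+2)$ in supremum norm.
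2. Score each element of $\mathcal M$ by the average of $\log\int w\prod_c\theta_c\,dy$ over the unlabelled sample. Let $\mathcal T$ consist of those within $2\delta'$ of the best score.
3. Keep a maximal set of $\theta$'s from $\mathcal T$ with pairwise $\|\theta-\theta'\|^2>\varepsilon$. Pair each with every $w$ in a $\sqrt\varepsilon$-net for the supremum norm.
4. Among these pairs, return the $f_{w,\theta}$ with least squared error on the labelled sample.

## 6 Discussion and Related Work

**Causal knowledge in regression.** The question studied here comes from Bouabid et al. (2023). Gajewski et al. (2026) show that DAG constraints reduce the prediction error of linear regression. Both analyse particular estimators, whereas Theorem 3.1 concerns the best possible one.

**Anticausal and semi-supervised learning.** Schölkopf et al. (2012) argued that unlabelled data help when a cause is predicted from its effects. Von Kügelgen et al. (2020) treat causes and effects together. Göpfert et al. (2019) discuss what it means for unlabelled data to improve a rate, and Ţifrea et al. (2023) give tight rates for a mixture of two Gaussians. Theorem 3.1 quantifies the anticausal benefit graph by graph.

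**Identifiable mixtures.** When the mixture is identifiable, labels need only name its components (Castelli and Cover, 1995). Identification results use conditionally independent views together with rank, separation or completeness conditions (Hu and Schennach, 2008; Allman et al., 2009). Gordon et al. (2023) identify finite mixtures of Bayesian networks under separation and bounded total degree. Chen et al. (2021) compare labelled and unlabelled data for moment estimators. We assume none of these conditions, and $B(G)$ measures the ambiguity that remains without them.

**Origins of the techniques.** The integral in Theorem 4.1 is that of Shtarkov (1987). Mourtada (2023) characterises it by metric quantities in Gaussian location models. Without parents, Theorem 4.1 is close to the Sudakov minoration for Bernoulli processes (Ledoux and Talagrand, 1991, Chapter 4). Its conclusion resembles list-decodable learning (Charikar et al., 2017). Lemma 4.2 is in the spirit of stochastic localisation (Eldan, 2020; El Alaoui and Montanari, 2022). The Laplace transform argument in Lemma 4.3 is that of Janson (1990). The supervised upper bound is a standard covering argument.

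**Limitations.** The bounds are sharp in the graph, up to logarithms, but the power of $1/\varepsilon$ is not determined. Our sufficient unlabelled sample size is quasi-polynomial in $m$. The supervised lower bound shows that $n+N\ge\ell^{-C}A(G)$ is necessary, and we do not know whether polynomial $N$ suffices. Algorithm 1 is not computationally efficient.

## 7 Conclusion

The number of labels needed for nonparametric regression can be read from the parent sets of the children of the response. Unlabelled data reduce it by a polynomial factor on every graph, and what remains depends on how the colliders share their spouses. Attaining this saving with polynomial time and polynomially many unlabelled samples is the natural next problem.

## References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
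- Bouabid, S., Fawkes, J. and Sejdinovic, D. (2023). Returning the favour: when regression benefits from probabilistic causal knowledge. *ICML*.
- Castelli, V. and Cover, T. (1995). On the exponential value of labeled samples. *Pattern Recognit. Lett.* 16.
- Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Chen, M., Cohen-Wang, B., Mussmann, S., Sala, F. and Ré, C. (2021). Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. *AISTATS*.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* 176.
- Gajewski, M., Xiao, S. and Mazaheri, B. (2026). Data augmentation via causal-residual bootstrapping. arXiv:2603.15335.
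- Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? *COLT*.
- Gordon, S., Mazaheri, B., Rabani, Y. and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
- Janson, S. (1990). Poisson approximation for large deviations. *Random Struct. Algorithms* 1.
- Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
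- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Schölkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K. and Mooij, J. (2012). On causal and anticausal learning. *ICML*.
- Shtarkov, Y. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*.
- von Kügelgen, J., Mey, A., Loog, M. and Schölkopf, B. (2020). Semi-supervised learning, causality, and the conditional cluster assumption. *UAI*.

## Appendix A: Useful results

Besides the inequalities of Fano, Hoeffding and Pinsker, we use four facts.

**(F1) Hölder nets** (Kolmogorov and Tikhomirov, 1959). For $k\le\Delta+1$ and $t\le1$, any subset of the Hölder ball on $[0,1]^k$ contains a $t$-net for the supremum norm of size at most $\exp(Ct^{-k/\beta})$.

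**(F2) Least squares** (Györfi et al., 2002, Chapter 7). Least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions satisfies
$$\mathbb E\,\mathcal E(\hat f)\le2\min_{f\in\mathcal F}\mathcal E(f)+C(1+\log|\mathcal F|)/n .$$

**(F3) Poisson processes** (Last and Penrose, 2017, Chapters 4 and 20). Let $\pi$ be a Poisson process with intensity measure $\sigma$. For $g\ge0$, the Mecke formula states that $\mathbb E\int g(u,\pi)\,\pi(du)=\int\mathbb E\,g(u,\pi+\delta_u)\,\sigma(du)$. The Harris inequality states that bounded decreasing functions of $\pi$ are nonnegatively correlated.

**(F4) Stability.** Under the law with parameters $(w,\theta,\nu)$,
$$\mathcal E(f_{w',\theta'})\le C\Big(\int(w-w')^2+\|\theta-\theta'\|^2\Big).$$

*Proof.* Let $p'$ have parameters $(w',\theta',\nu)$. Pinsker's inequality for the law of $Y$ given $X$ gives $\mathcal E(f_{w',\theta'})\le\frac12\mathrm{KL}(p\|p')$. By the chain rule, this divergence is the sum of the expected divergences between corresponding mechanisms. Each divergence is at most $\gamma^{-1}$ times the squared $L^2$ distance between the conditional densities. Finally, each parent set has joint density at most $L^\Delta$. ∎

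## Appendix B: Supporting proofs

### B.1 Proof of Lemma 4.2

Draw $Z$ uniformly and generate $X$ in order, using $\nu_i$ for $i\notin\mathcal C'$.

At $c\in\mathcal C'$, let $\rho$ be the posterior of $Z$ given $X_{<c}$ under the law constructed so far. Put
$$\bar\theta_c(v)=\sum_j\rho_j\theta^j_c(v\mid X_{P_c}),\qquad u(j,v)=\frac{\theta^j_c(v\mid X_{P_c})}{\bar\theta_c(v)}-1 .$$
Write $\langle\cdot\rangle$ for the expectation under the product measure $\rho_j\,\bar\theta_c(v)\,dv$. The function $u$ has mean zero in each argument separately.

Let $\chi$ be $\lambda u$ clipped to $[-1,1]$. Let $t$ be $\chi$ minus its mean over $j$, minus its mean over $v$, plus $\langle\chi\rangle$. This is the orthogonal projection of $\chi$ onto the functions with mean zero in each argument. Hence
$$|t|\le4,\qquad\langle t^2\rangle\le\langle\chi^2\rangle,\qquad \langle tu\rangle=\langle\chi u\rangle=\big\langle\min\{\lambda u^2,|u|\}\big\rangle=:\Gamma_c .$$

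Given $Z=j$, draw $X_c$ from $\bar\theta_c(v)\,(1+u(j,v)+\kappa t(j,v))$, where $\kappa\le\gamma/(4L)$ is a small constant. This is a probability density, and its average under $\rho$ is $\bar\theta_c$. The density of $X$ is therefore $\bar Q=\prod\bar\theta_c\prod\nu_i$.

Since $1+u\in[\gamma/L,L/\gamma]$, we have $(1+u)\log(1+u)\ge u+u^2/C$ and $|\log(1+u)-u|\le Cu^2$. For $\kappa$ small enough, it follows that
$$\big\langle(1+u+\kappa t)\log(1+u)\big\rangle\ge\langle u^2\rangle/C+\kappa\Gamma_c-4\kappa C\langle u^2\rangle\ge\kappa\Gamma_c .$$
The left side is the conditional expectation of $\log(\theta_c^Z/\bar\theta_c)(X_c)$ given $X_{<c}$. Summing over $c$ and using Jensen's inequality,
$$\kappa\,\mathbb E\sum_c\Gamma_c\le\mathbb E\log\frac{Q_{\theta^Z}(X)}{\bar Q(X)}\le\log\int\max_jQ_{\theta^j}\le\log\Lambda. \tag{1}$$

We have $\chi^2\le\lambda\min\{\lambda u^2,|u|\}$ and $u^2\le C\min\{\lambda u^2,|u|\}$. Bounding relative entropy by the chi-square divergence gives
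$$I(Z;X_c\mid X_{<c})\le\mathbb E\big\langle(u+\kappa t)^2\big\rangle\le C\lambda\,\mathbb E\Gamma_c .$$
The variables outside $\mathcal C'$ add no information. The $c$-th term in the second claim is at most $C\,\mathbb E\langle\min\{u^2,\lambda^{-2}\}\rangle\le C\,\mathbb E\Gamma_c/\lambda$. Both claims now follow from (1). ∎

### B.2 Proof of Lemma 4.3

**Step 1: a well-spread part of the difference.** Let $g_c=(\theta_c-\theta'_c)^2$. Consider functions $0\le h_c\le g_c$ whose *loads*
$$\mathrm{ld}_T(u_T)=\sum_{c:\,T\subseteq F_c}\int h_c(u)\,du_{F_c\setminus T}$$
are at most $b$ almost everywhere, for every nonempty $T$. These families form a closed, bounded, convex subset of an $L^2$ space. By weak compactness, one of them maximises $M=\sum_c\int h_c$.

Let $\mathcal U_T=\{\mathrm{ld}_T=b\}$. The mass of this cover is at most $b^{-1}\sum_T\int\mathrm{ld}_T\le2^{\Delta+1}M/b$.

Moreover, $h_c=g_c$ at almost every uncovered point. Otherwise, for some $c$ and $t>0$, there would be a set of positive measure on which $h_c\le g_c-t$ and $\mathrm{ld}_T\le b-t$ for all nonempty $T\subseteq F_c$. Adding $t$ to $h_c$ on that set would preserve the constraints and increase $M$.

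Thus $\theta,\theta'$ are $(M,2^{\Delta+1}M/b)$-close, and the hypothesis forces $M>\eta$. Taking $T=F_c$ also shows that $h_c\le\min\{g_c,b\}$ almost everywhere.

**Step 2: reduction to independent variables.** For $i\in\bigcup_cF_c$, take independent variables $\xi_i\sim\mathrm{Bernoulli}(\gamma)$ and $U_i$ uniform on $[0,1]$. By the lower bound on the conditional densities, we can generate $X$ so that $X_i=U_i$ whenever $\xi_i=1$. Put $V_c=U_{c^*}$ and $\pi_i=\xi_i\delta_{U_i}$. The sum in the lemma is then almost surely at least
$$W(\pi)=\sum_c\int h_c\;d\bigotimes_{i\in F_c}\pi_i .$$

As a function of a single $\pi_i$, this has the form $W_0+\int f\,d\pi_i$ with $f\ge0$. For $s\ge0$,
$$\mathbb E\,e^{-s\int f\,d\pi_i}=1-\gamma\int(1-e^{-sf})\le\exp\Big(-\gamma\int(1-e^{-sf})\Big).$$
The right side is the same expectation for a Poisson process of intensity $\gamma$ on $[0,1]$. Replacing the $\pi_i$ one at a time gives $\mathbb Ee^{-sW}\le\Psi(s)$, where $\Psi$ is the Laplace transform of $W$ under independent Poisson processes.

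**Step 3: the lower tail.** For $u\in[0,1]^{F_c}$, let $R_u$ be the increase in $W$ when the point $u_i$ is added to $\pi_i$ for every $i\in F_c$. It is increasing in $\pi$. For almost every $u$,
$$\mathbb ER_u\le\sum_{\emptyset\ne T\subseteq F_c}\mathrm{ld}_T(u_T)\le2^{\Delta+1}b .$$
Let $s\le s_0:=2^{-\Delta-1}/b$. The Mecke formula, followed by the Harris and Jensen inequalities, gives
$$-\Psi'(s)=\sum_c\gamma^{|F_c|}\int h_c(u)\,\mathbb E\big[e^{-sW}e^{-sR_u}\big]\,du\ge 2c_1M\,\Psi(s),$$
where $c_1=\gamma^{\Delta+1}/(2e)$. Hence $\Psi(s_0)\le e^{-2c_1s_0\eta}$. By Markov's inequality, $\mathbb P(W\le c_1\eta)\le e^{-c_1s_0\eta}$. Take $c_0=2^{-\Delta-1}c_1$. ∎

### B.3 Proof of Theorem 4.1

Choose large constants $C_1,C_2,C_3$, in this order, and put
$$\lambda=\frac{C_1\log\Lambda}{\eta},\qquad J=\big\lceil e^{C_2\lambda\log\Lambda}\big\rceil,\qquad b=\frac{\eta^2}{C_3\log^2\Lambda}.$$
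Take $C_3$ so large that $b\le\lambda^{-2}$ and $J^2e^{-c_0\eta/b}\le1/4$. Take the constant in $H$ so large that $H\ge\max\{\log J,\,2^{\Delta+1}\eta/b\}$.

Suppose that $\mathcal D$ contains $\theta^1,\dots,\theta^J$, no two of which are $(\eta,H)$-close. Let $(Z,X)$ be given by Lemma 4.2. Let $Z'$ be a conditionally independent copy of $Z$ given $X$. With independent uniform $V_c$, put
$$D=\sum_c\min\big\{(\theta_c^Z-\theta_c^{Z'})^2(V_c\mid X_{P_c}),\lambda^{-2}\big\}.$$

For $C_2$ large, Fano's inequality gives $\mathbb P(Z'=Z)\le(I(Z;X)+\log2)/\log J\le1/4$. Lemma 4.3 and a union bound over pairs then give $\mathbb P(D\ge c_0\eta)\ge1/2$.

On the other hand, $(Z',X)$ has the same law as $(Z,X)$. Comparing both mechanisms with $\bar\theta_c$, Lemma 4.2 gives $\mathbb ED\le4C\log(\Lambda)/\lambda=4C\eta/C_1$. For $C_1$ large this is a contradiction.

A maximal subset of $\mathcal D$ with no two elements close therefore has fewer than $J$ elements. It is the required list. ∎

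### B.4 Proof of Theorem 5.1

Here $F_c=\mathrm{pa}(c)\cup\{c^*\}$, which contains $Y$. Throughout, $S$ denotes a set with $Y\in S\subseteq F_c$ for some $c$. We extend the notation by $m_S=|\{c:S\subseteq F_c\}|$. This equals one if $S$ contains a starred variable, so $m_S^{|S|/(2\beta)}\le B(G)$ in all cases.

For $z\in[0,1]^S$, let $\theta^{S,z}=(\theta_c(z,\cdot))_{c:\,S\subseteq F_c}$. Closeness of such restrictions refers to covers on nonempty subsets of the sets $F_c\setminus S$.

**Step 1: a list for each $(S,z)$.** Let $\eta\in(0,1)$ and $H(\eta)=(2\log(em)/\eta)^C$, and suppose that $\delta\le e^{-H(\eta)}$. We claim that there is a list of at most $e^{H(\eta)}$ elements such that, for every $\theta$ in $\mathcal T$, the restriction $\theta^{S,z}$ is $(\eta,H(\eta))$-close to one of them.

If $S$ contains a starred variable, only one mechanism is involved. Then (F1) gives the claim, with the empty cover.

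Otherwise, let $h=m^{-1/\min(\beta,1)}$, and choose intervals $O_i\subseteq[0,1]$ of length $h$ containing $z_i$, for $i\in S$. Define $Q_\theta$ as follows:

- each $X_i$ with $i\in S\setminus\{Y\}$ is uniform on $O_i$;
- each child $c\notin S$ follows $\theta_c$, with its parents in $S$ frozen at $z$;
- every other covariate follows $\nu_i$.

This is the setting of Section 4, with $\mathcal C'=\mathcal C\setminus S$ and $P_c=\mathrm{pa}(c)\setminus S$.

Inside $\prod_iO_i$, freezing changes each $\theta_c$ by a factor between $e^{-C/m}$ and $e^{C/m}$. The conditional densities of the variables in $S$ are at least $\gamma$. Integrating the joint density over $y\in O_Y$ therefore gives $Q_\theta\le Ch^{-|S|}\mu_{w,\theta}$. For any collection of at most $1/\delta$ elements of $\mathcal T$,
$$\int\max Q_\theta\le Ch^{-\Delta}\Big(1+\sum\int|\mu_{w,\theta}-\mu|\Big)\le2Ch^{-\Delta}.$$
Theorem 4.1 now applies with $\log\Lambda\le C\log(em)$. Every child with $S\subseteq\mathrm{pa}(c)$ lies in $\mathcal C'$, so the claim follows.

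We apply the claim with $\eta/4$ on a sufficiently fine grid of values of $z$, and round any other $z$ to this grid. By uniform continuity, the claim still holds with $\eta$. Lists and covers are then piecewise constant in $z$, which settles measurability below.

**Step 2: interpolation at random nodes.** For each variable, starred or not, and each dyadic interval, split the interval into $2r$ equal parts. Draw one node uniformly from each odd-numbered part. All draws are independent.

Let $\Pi_j$ be piecewise tensor-product Lagrange interpolation at the nodes of the intervals of length $2^{-j}$. The nodes are well separated, so these operators are uniformly bounded in supremum norm. They reproduce polynomials of degree less than $r$. Put $D_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. Taylor's theorem gives
$$\|\theta_c-\Pi_j\theta_c\|_\infty\le a_j,\qquad\|D_j\theta_c\|_\infty\le a_j,\qquad a_j:=C2^{-j\beta}.$$
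Let $j_*$ be the least $j\ge0$ with $ma_j^2\le\varepsilon/64$. Then $j_*\le C\ell$.

Fix a level $j\le j_*$. A *cell* is a pair $(S,I)$, where $I\subseteq[0,1]^S$ is a dyadic cube of side $2^{-j}$. A *node of $I$* is a point each of whose coordinates is a node of the corresponding side of $I$, or of that side's dyadic parent if $j\geq1$. There are at most $(2r)^{\Delta+1}$ of them.

On a cell $(F_c,I)$, the function $D_j\theta_c$ is a uniformly bounded linear function of the values of $\theta_c$ at the nodes of $I$. Also, for any set of variables $T$ and any $\varphi\ge0$ on $[0,1]^T$,
$$\mathbb E\sum_{I'\subseteq[0,1]^T}\mathrm{vol}(I')\sum_{z'\text{ node of }I'}\varphi(z')\le(4r)^{|T|}\int\varphi . \tag{2}$$
This holds because the weighted nodes have intensity at most $4r$ in each coordinate.

**Step 3: marking cells.** We use accuracies $\eta_1,\dots,\eta_{\Delta+1}$, chosen below, and write $H_k=H(\eta_k)$. Fix $\theta$ in $\mathcal T$. For each $(S,z)$, Step 1 at accuracy $\eta_{|S|}$ supplies a list element $\tilde\theta^{S,z}$ and a cover $\mathcal U^{S,z}$.

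Mark every cell with $S=\{Y\}$. Whenever $(S,I)$ is marked and $z$ is a node of $I$, mark every cell $(S\cup T,I\times I')$ for which $I'$ has a node in $\mathcal U^{S,z}_T$.

Whether $(S,I)$ is marked depends only on the nodes of the variables in $S$. These are independent of the nodes of the variables in $T$. By (2), the expected total volume of the marked cells with $|S|=k$ is at most $v_k$, where
$$v_1=1,\qquad v_k=C\sum_{i<k}v_iH_i .$$

Put $\tau=\varepsilon/(C_4\ell^2)$, with $C_4$ large, and choose successively $\eta_k=\tau/v_k$. There are only $\Delta+1$ steps, so all of $v_k$, $H_k$ and $1/\eta_k$ are at most $\ell^C$. In particular, the condition on $\delta$ in Step 1 holds.

**Step 4: a short code for $D_j\theta$.** Call a marked cell $(S,I)$ *heavy* if $m_Sa_j^2>\eta_{|S|}$, and *light* otherwise. The code records the heavy cells and, for each of their nodes $z$, the index of $\tilde\theta^{S,z}$ in its list. This takes at most $\ell^C$ bits per heavy cell.

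A heavy cell satisfies
$$\mathrm{vol}(I)^{-1}=2^{j|S|}\le\big(Cm_S/\eta_{|S|}\big)^{|S|/(2\beta)}\le\ell^CB(G).$$
Together with the volume bound of Step 3, this shows that the expected code length is at most $\ell^CB(G)$.

To decode on a cell $(F_c,I)$, consider its projections $(S,I_S)$ with $Y\in S\subseteq F_c$. If none is heavy, output zero. Otherwise choose, by a fixed rule, a heavy projection with $S$ maximal for inclusion. Compute $D_j\theta_c$ with each node value $\theta_c(z,z')$ replaced by $\tilde\theta_c^{S,z}(z')$, and clip the result to $[-a_j,a_j]$.

We bound the squared error in two cases.

*Some projection is light.* The pointwise squared error is at most $4a_j^2$. Charge it to such a projection. Summed over children and cells, the charge to a light cell $(S,I_S)$ is at most $4a_j^2m_S\mathrm{vol}(I_S)\le4\eta_{|S|}\mathrm{vol}(I_S)$.

*Every marked projection is heavy.* The projection to $\{Y\}$ is marked, so the decoder chooses some $S$. By maximality, no strictly larger projection is marked. Hence, at every node $(z,z')$ of $I$, the point $z'$ is not covered by $\mathcal U^{S,z}$. The pointwise squared error is at most
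$$C\sum_{(z,z')\text{ node of }I}\big(\theta_c(z,z')-\tilde\theta_c^{S,z}(z')\big)^2\,\mathbf 1\{z'\text{ uncovered}\}.$$
Multiply by $\mathrm{vol}(I)$, and sum over all $c$ with $S\subseteq F_c$ and all $I$ projecting to $I_S$. Condition on the nodes of the variables in $S$. By (2) and closeness, the sum has conditional expectation at most $C\eta_{|S|}\mathrm{vol}(I_S)$.

The expected squared error at level $j$ is therefore at most $C\sum_kv_k\eta_k\le C\tau$.

**Step 5: counting.** Let $\hat\theta$ be the sum of the decoded levels. For $C_4$ large,
$$\mathbb E\|\theta-\hat\theta\|^2\le2ma_{j_*}^2+2(j_*+1)^2C\tau\le\varepsilon/16 .$$
By Markov's inequality, with probability at least $1/2$ we have both $\|\theta-\hat\theta\|\le\sqrt\varepsilon/2$ and a total code length of at most $\ell^CB(G)$.

Now take a separated set as in the theorem. Some realisation of the nodes has both properties for at least half of its elements. The decoder depends only on the nodes and the lists, so these elements have distinct codes. There are at most $\exp(\ell^CB(G))$ such codes, and the factor two is absorbed by increasing $C$. ∎

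### B.5 Proof of the upper bounds in Theorem 3.1

It suffices to reach risk $C\varepsilon$, and then to replace $\varepsilon$ by $\varepsilon/C$.

**Without unlabelled data.** Take a $\sqrt\varepsilon$-net for $w$, and a $\sqrt{\varepsilon/M_k}$-net for each child with $k$ parents. By (F1), the product of these nets has logarithmic size at most $\varepsilon^{-C}A(G)$. By (F4), one of its regression functions has excess risk at most $C\varepsilon$. Now apply (F2).

**With unlabelled data.** Run Algorithm 1, simulating the unlabelled sample if $N=\infty$. Let $\mu$ be the true density of $X$. By (F1), we may take $\log|\mathcal M|\le Cm(m/\delta')^{(\Delta+1)/\beta}$. A sample of size $\exp(\ell^C)$, with a larger $C$, therefore satisfies $N\delta'\ge2\log(|\mathcal M|/\varepsilon)$.

Up to a term common to all candidates, the score is the sample average $\Xi(w,\theta)$ of $\log(\mu_{w,\theta}/\mu)$. Put $d_{\rm H}^2=\int(\sqrt{\mu_{w,\theta}}-\sqrt\mu)^2$. Then $\mathbb Ee^{N\Xi/2}\le e^{-Nd_{\rm H}^2/2}$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$,
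$$\Xi(w,\theta)\le\delta'-d_{\rm H}^2\qquad\text{for all }(w,\theta)\in\mathcal M .$$

The element of $\mathcal M$ that approximates the true parameter has marginal density at least $e^{-\delta'}\mu$, and hence $\Xi\ge-\delta'$. On the event above it belongs to $\mathcal T$. Every element of $\mathcal T$ has $\Xi\ge-3\delta'$, so $d_{\rm H}^2\le4\delta'$ and $\int|\mu_{w,\theta}-\mu|\le2d_{\rm H}\le\delta$.

By Theorem 5.1 and (F1), the final class has logarithmic size at most $\ell^CB(G)$. By maximality of the separated set and (F4), it contains a function with excess risk at most $C\varepsilon$. Apply (F2) conditionally on the unlabelled sample. The exceptional event adds at most $\varepsilon$ to the risk. ∎

### B.6 Proofs of the lower bounds and of Proposition 3.2

For small $\varepsilon_0$, at least one label is needed: take $Y$ independent of $X$, with either of two densities having different means. After increasing $C$, we may therefore assume that the count $M_k$ attaining $A(G)$, or the count $m_S$ attaining $B(G)$, exceeds a large constant.

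**Step 1: construction.** We choose $M$ *active* children and, for each, a set $S_c$ with $Y\in S_c\subseteq\mathrm{pa}(c)$ that contains no active child.

- *Supervised case.* Let $k$ attain $A(G)$. The children with $k$ parents span at most $\Delta M_k$ edges. By Turán's theorem, some $M\ge M_k/(2\Delta+1)$ of them are pairwise non-adjacent. Make these active, with $S_c=\mathrm{pa}(c)$.
- *Semi-supervised case.* Let $S$ attain $B(G)$. Make active the $M=m_S$ children whose parents include $S$, with $S_c=S$.

Let $Y$ and all inactive covariates be independent and uniform.

Fix smooth functions $\phi,\zeta$ with compact support in $(0,1)$. We require $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. We also require $|\zeta|\le1$, $\int\zeta=0$ and $q:=\int\zeta^2>0$. Extend both with period one.

Put $a=(C_5\log M/M)^{1/2}$, with $C_5$ large. Let $K$ be the largest even integer with $aK^\beta\le c_2$, where $c_2$ is small. Divide $[0,1]$ into $K$ equal bins, and let $i(y)$ be the bin of $y$. For each active $c$, define
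$$\theta_c=1+a\,\phi(Ky)\,e_{c,i(y)}(x),$$
$$e_{c,i}(x)=s_{c,i}(x)\,\omega_c(x)\,\zeta(Kx_c),\qquad\omega_c(x)=\prod_{v\in S_c\setminus\{Y\}}\phi(Kx_v).$$
The sign $s_{c,i}(x)\in\{\pm1\}$ depends on $x$ only through the bins of $x_c$ and $x_{S_c\setminus\{Y\}}$.

Each perturbation is a sum of disjointly supported bumps, has Hölder norm at most $CaK^\beta$, and integrates to zero in $x_c$. For small $c_2$, these laws belong to $\mathcal P(G)$.

We put a prior on the signs. In the supervised case they are all independent and uniform. In the semi-supervised case,
$$s_{c,i}(x)=\sigma_{c,\pi_j(i)},$$
where $j$ is the vector of bins of $x_{S\setminus\{Y\}}$. The $\sigma_{c,i}$ are independent uniform signs, and the $\pi_j$ are independent uniform permutations of the $K$ bins. Expectations below include the prior.

**Step 2: the response is predictable.** Define
$$T_i=\frac1{aqM}\sum_ce_{c,i}(X),\qquad R=\frac1M\sum_c\omega_c(X)^2,\qquad t=\frac{2^{-\Delta}}3 .$$
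Condition on $Y$, the inactive covariates and, where present, the permutations. The summands of $T_i$ are then independent, with $|e_{c,i}|\le1$. The mean of $T_i$ is $\phi(KY)R$ if $i=i(Y)$, and zero otherwise.

We have $K\le M^{1/(2\beta)}$. For $C_5$ large, Hoeffding's inequality shows that every $T_i$ is at distance less than $t$ from its mean, with probability at least $1-1/M$.

If exactly one $T_i$ exceeds $2t$, let $\psi(X)$ be the centre of bin $i$ minus $1/2$. Otherwise let $\psi(X)=0$. On the event above, $(Y-\frac12)\psi(X)\ge0$. This product is at least $1/32$ if, in addition,
$$\phi(KY)=1,\qquad|Y-\tfrac12|\ge\tfrac14,\qquad R\ge3t .$$
These three conditions hold together with probability bounded below, since $R\in[0,1]$ is independent of $Y$ and $\mathbb ER\ge2^{1-\Delta}$. Thus $\mathbb E[(Y-\frac12)\psi(X)]\ge c_3>0$. By the Cauchy–Schwarz inequality, the prior mean of $\operatorname{Var}f^*(X)$ is at least $c_3^2$.

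Let $\hat f$ take values in $[0,1]$; for Theorem 3.1 this loses nothing, by clipping. Let $g$ be any square-integrable function of the inactive covariates, so that $\operatorname{Cov}(Y,g)=0$. For fixed signs and training data,
$$\tfrac12\,\mathcal E(\hat f+g)^{1/2}\ge\operatorname{Cov}(f^*,f^*-\hat f-g)=\operatorname{Var}f^*(X)-\operatorname{Cov}(Y,\hat f(X)).$$
All the lower bounds therefore follow, with any sufficiently small $\varepsilon_0<c_3^4$, once we show that
$$\mathbb E\big[(Y-\tfrac12)\hat f(X)\big]\le c_3^2/2 . \tag{3}$$

**Step 3: the supervised case.** Flipping one sign changes one mechanism by at most $2a$, on a cube of volume $K^{-(k+1)}$. The training sample thus has mutual information at most $Cna^2K^{-(k+1)}$ with that sign. By Pinsker's inequality, its posterior mean $\bar s$ satisfies
$$\mathbb E\,\bar s^2\le Cna^2K^{-(k+1)}.$$

Condition on the training sample, and on $Y$ and the inactive covariates of the test point. The posterior factorises over children, so the active coordinates of the test point are independent. Each has density $\theta_c$ with the signs replaced by their posterior means.

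Compare this joint law with the one in which the test covariates are uniform and independent of $Y$ and of the training sample. Bounding each coordinate's relative entropy by its chi-square divergence, the relative entropy between the two laws is at most
$$CMa^4nK^{-(k+1)}\le\frac{Cn\log^2M}{MK^{k+1}} .$$
Under the comparison law, the left side of (3) is zero. By Pinsker's inequality, (3) holds for all $n\le MK^{k+1}/(C\log^2M)$. Since $K\ge(M/\log M)^{1/(2\beta)}/C$, this range includes every $n\le\ell^{-C}A(G)$. This proves the first lower bound and Proposition 3.2.

**Step 4: the semi-supervised case.** Integrating over $y$ sums over its bins, so the law of $X$ does not depend on the permutations. Reveal $\sigma$ to the learner. This determines the law of $X$, and unlabelled data then add nothing.

For every labelled point, also reveal the value $\pi_j(i)$ at its bins $(i,j)$. For the test point, reveal $\pi_j(i(Y))$ and the position of $Y$ within its bin, but not the bin itself. Given these values and $X_{S\setminus\{Y\}}$, the remaining test covariates carry no information about $i(Y)$.

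Let $n_j$ be the number of response bins occupied by labelled points with the same $j$ as the test point. Then $\mathbb E\,n_j\le nK^{1-|S|}$. The test point falls in an occupied bin with probability $\mathbb E\,n_j/K$.

Otherwise, given everything revealed, $i(Y)$ is uniform on the $K-n_j$ unoccupied bins. The conditional mean of $Y$ is then within $(n_j+1)/(2K)$ of $1/2$. Hence
$$\mathbb E\big[(Y-\tfrac12)\hat f(X)\big]\le\frac n{K^{|S|}}+\frac1{2K}.$$
So (3) holds for all $n\le K^{|S|}/C$, and this range includes every $n\le\ell^{-C}B(G)$. The bound holds for every $N$, including $N=\infty$. ∎
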